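# Identification and Estimation under Unobserved and Confounded Versions of Treatment: Differential-Equation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A recorded treatment is often delivered in several unrecorded versions, chosen by someone who knows more about the outcome than the analyst does. Mixture methods for such data usually assume that this confounding is absent or has a normal form. We show that neither assumption is needed. In a nonparametric generalized Roy model whose choice is never observed, effect modification identifies the number of versions, their propensities and their outcome distributions, outside an explicit exceptional class of selection mechanisms. No proxy, instrument or large support is used. Causal effects are then identified to the same extent as with recorded versions. Heckman's normal model and generic multinomial probit models are not exceptional, and there is no exception with linear experts and a softmax gate. Identification can fail under linear selection. Under a rank condition, we also construct an estimator with a polynomial convergence rate.

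## 1 Introduction

The potential outcomes framework usually requires each treatment to have a single version (Rubin, 1980). In practice a teacher decides how to use a small class, and a physician decides how to carry out a therapy. A comparison of the recorded treatments then averages over these decisions and does not show which implementation works (VanderWeele and Hernán, 2013).

Yoshikawa and Kawano (2026) recover unrecorded versions by fitting a mixture of experts (MoE) within each treatment group. They use Gaussian linear experts and a softmax gate, and they assume that the version is exchangeable given the covariates. They point out that factors such as a teacher's expertise may violate exchangeability, and they leave this case open. Randomizing the treatment does not remove the problem, because it does not randomize the version.

Confounding changes the mixture problem itself. A covariate that makes a version more popular also changes who receives it. It therefore changes both the weight and the shape of the corresponding component.

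The closest nonparametric work is Kitamura and Laage (2018). They identify mixtures from non-parallel regression functions when varying a covariate only translates each component. We borrow this source of information. Hunter and Young (2012) and Oh et al. (2026) also use components of fixed shape. Henry et al. (2014) obtain partial identification from a variable that changes only the weights. Under confounding, the shapes stay fixed only on level sets of the version propensities, and those level sets are unknown.

Another literature identifies hidden treatments from proxies (Hu, 2008; Zhou and Tchetgen Tchetgen, 2024). We assume that no proxy is available. The theory of the generalized Roy model allows confounding but observes the choice (Heckman and Vytlacil, 2005), as does its extension to latent groups (Hoshino and Yanagi, 2022). Models in which the choice is both hidden and confounded have long been fitted under joint normality (Dickens and Lang, 1985). Heckman and Honoré (1990) treat hidden choices in the pure Roy model, where the larger outcome is always chosen, using normality or known variation in prices.

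In this study, the choice is hidden and confounded, and the propensities, regression functions and error distributions are all unknown. We make three contributions.

1. We prove that the versions are identified unless the selection mechanism has a special form, which we call spline type. We rule out this form in standard selection models.
2. We show that an exception is unavoidable. Under linear selection, a version with share $a$ and effect $b$ can be indistinguishable from a version with share $b$ and effect $a$.
3. Under a rank condition, we estimate the versions at the rate of a third derivative of an ordinary regression function.

To our knowledge, these are the first such results for the generalized Roy model with an unobserved choice. They rest on one fact: a suitable linear differential equation that holds for the mixture must hold for each of its components.

Section 2 sets up the model, and Section 3 gives the identification theorems and the estimator. Section 4 contains examples and counterexamples. Section 5 discusses limitations, and the appendices contain the proofs.

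## 2 Preliminaries

We observe $n$ independent copies of an outcome $Y\in\mathbb R$, a treatment $T$ in a finite set, and covariates $X$. The vector $X$ has a positive density on a connected open set $\mathcal X\subset\mathbb R^d$, which may be arbitrarily small. Further covariates may be held fixed throughout. Smooth means infinitely differentiable.

Under treatment $t$, a unit would receive an unrecorded version $V^{(t)}\in\{0,\dots,M^{(t)}-1\}$. Its potential outcomes are $Y^{(t,v)}$. Versions with identical potential outcomes count as one, as in the causal-alignment condition of Yoshikawa and Kawano (2026).

**Assumption 1 (Recorded treatment).** For each $t$, we have $Y=Y^{(t,V^{(t)})}$ when $T=t$, $\Pr(T=t\mid X)>0$, and
$$\big(V^{(t)},(Y^{(t,v)})_v\big)\perp\!\!\!\perp T\mid X .$$

Exchangeability is thus required only of $T$. We can study each treatment separately, so we fix $t$ and omit it from the notation. Write $\pi_v(x)=\Pr(V=v\mid X=x)$ and $\pi=(\pi_0,\dots,\pi_{M-1})$.

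**Assumption 2 (Selection model).** For each $v$, we have $\pi_v>0$ and $Y^{(v)}=\mu_v(X)+U_v$, and there is a function $A_v$ such that
$$\mathbb E\big[e^{isU_v}\mathbf 1\{V=v\}\mid X=x\big]=A_v(s,\pi(x)),\qquad s\in\mathbb R. \tag{2.1}$$
The functions $\pi$ and $\mu_v$ are smooth. The function $A_v(s,\pi(x))$ has $x$-derivatives of all orders, jointly continuous in $(s,x)$.

Equation (2.1) is the usual index sufficiency property of selection models (Dahl, 2002; Heckman and Vytlacil, 2005). It holds in the following two models, where $(U,W)$ is independent of $X$ and the dependence between $U$ and $W$ is arbitrary.

* **Threshold choice.** The variable $W$ is uniform on $(0,1)$, and $V=v$ when $q_v(X)<W\le q_{v+1}(X)$, where $q_v=\sum_{u<v}\pi_u$.
* **Random utility.** The version is $V=\arg\max_v\{\lambda_v(X)+W_v\}$, and ties have probability zero at every $x$.

The first case is immediate. The second is related to the inversion of Hotz and Miller (1993). Suppose that $\pi(x)=\pi(x')$. Let $V,V'$ be the choices at $x,x'$ for the same $W$, and put $\Delta=\lambda(x)-\lambda(x')$. Then $\Delta_V-\Delta_{V'}$ has mean zero and is positive when $V\ne V'$. Hence $V=V'$ almost surely.

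Below, a vector field acts on functions of $x$ as a directional derivative.

**Assumption 3 (Effect modification).** Near every point of $\mathcal X$ there is a smooth vector field $\zeta$ such that $\zeta\pi=0$ and the values $\zeta\mu_0,\dots,\zeta\mu_{M-1}$ are pairwise distinct at each point.

When $\pi$ has constant rank, this says that no gradient $\nabla(\mu_u-\mu_v)$ with $u\neq v$ lies in the span of the $\nabla\pi_w$. In other words, the contrasts between versions vary among units with the same propensities. The direction $\zeta$ is not known to the analyst.

The data determine the conditional characteristic function
$$\phi(s,x):=\mathbb E[e^{isY}\mid T=t,X=x]=\sum_{v}\phi_v(s,x),\qquad \phi_v(s,x):=e^{is\mu_v(x)}A_v(s,\pi(x)). \tag{2.2}$$
Recording the version would reveal exactly the summands $\phi_v$, including $\pi_v=\phi_v(0,\cdot)$.

We mark the objects of a second model with a tilde. It is a *rival* if $\tilde\phi=\phi$. It *agrees* with the true model if $\tilde M=M$ and one permutation $\sigma$ gives $\tilde\phi_{\sigma(v)}=\phi_v$ on $\mathbb R\times\mathcal X$ for every $v$.

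## 3 Proposed Method

### 3.1 Differential Equations Inherited by the Versions

Along a curve on which $\pi$ is constant, $\phi$ is a sum of $M$ exponentials and solves a linear differential equation. A rival supplies such an equation along its own curves, which may cross the true level sets of $\pi$. We show that every true component must solve the rival's equation.

Call an operator *admissible* if it is a finite sum $\sum_{j,\alpha}c_{j\alpha}(x)s^j\partial_x^\alpha$ with smooth complex coefficients.

**Proposition 1 (Inheritance).** *Suppose that Assumptions 2 and 3 hold. If the operators $L_v$ are admissible on an open set $O\subset\mathcal X$ and $\sum_vL_v\phi_v=0$ on $\mathbb R\times O$, then $L_v\phi_v=0$ there for every $v$. In particular, $L\phi=0$ implies $L\phi_v=0$ for every $v$.*

Appendix A contains the proof.

### 3.2 Identifiability of Confounded Versions

**Definition 1 (Spline type).** Selection is of *spline type* if there are an open interval $I$, a smooth curve $\gamma:I\to\mathcal X$ with $(\pi\circ\gamma)'$ nowhere zero, smooth real functions $\kappa_1,\dots,\kappa_K$, and complex coefficients $c_{vk}(s)$ such that, for almost every $s$,
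$$A_v\big(s,\pi(\gamma(h))\big)=\sum_{k=1}^Kc_{vk}(s)e^{is\kappa_k(h)}\qquad\text{for all }v\text{ and all }h\in I. \tag{3.1}$$

Here the error distributions consist of finitely many fixed shapes that slide, and yet the weights of the versions change. The basic example is the function $\mathbf 1\{0\le y\le p\}$, which is a fixed step minus a sliding step. Splines with moving knots are built in the same way.

**Theorem 1 (Nonparametric identification).** *Suppose that Assumptions 1–3 hold and that selection is not of spline type. Then every rival that satisfies Assumptions 2 and 3, with any number of versions, agrees with the true model.*

Appendix B contains the proof. The rival may be of spline type, and no moments are required. Some condition on the rival is necessary: if $\tilde\pi$ is injective, then $\tilde\phi_w=\tilde\pi_w\phi$ satisfies Assumption 2.

In the specification of Yoshikawa and Kawano (2026), normality and exchangeability can both be removed without any exception.

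**Theorem 2 (Linear experts and softmax gate).** *Consider the models that satisfy Assumption 2 with*
$$\mu_v(x)=\alpha_v+\beta_v^\top x,\qquad \pi_v(x)\propto\exp(a_v+\eta_v^\top x),\qquad\eta_0=0,$$
*and with $\beta_u-\beta_v\notin\operatorname{span}\{\eta_w\}_w$ for all $u\ne v$. Any two such models with the same $\phi$ agree.*

Appendix C contains the proof. With more variation in the covariates, the exception in the nonparametric model reduces to one explicit equation.

**Assumption 4 (Full rank).** We have $M\ge2$, and the map $\Lambda=(\pi_v,\ \mu_v-\mu_0)_{v=1}^{M-1}$ has rank $2(M-1)$ everywhere.

This implies Assumption 3. It also implies that $\pi(\mathcal X)$ is open in the simplex and that $A_v(s,p)$ is smooth in $p$ there. Fix any $S>0$, and put $N_v=|A_v|^2$.

**Definition 2 (Linear selection).** Selection is *linear at $p$* if some $r\neq0$ with $\sum_vr_v=0$ satisfies
$$\partial_r^3N_v(s,p)+s^2\partial_rN_v(s,p)=0\qquad\text{for all }v\text{ and all }|s|\le S. \tag{3.2}$$
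Here $\partial_r$ is the derivative in $p$ along $r$.

The name comes from threshold choice between two versions. There (3.2) holds if each $U_v$ equals $\pm bW$ plus independent noise, with a common $b\ne0$.

**Theorem 3 (Identification under full rank).** *Suppose that Assumptions 1, 2 and 4 hold, and that the set of $p$ at which selection is linear has empty interior in the simplex. Then every rival that satisfies Assumption 2 and has at most $M$ versions agrees with the true model.*

Appendix D contains the proof. The rival need not satisfy Assumption 3 or 4.

### 3.3 Causal Effects

Assume from now on that the outcomes are integrable. Put
$$m(x)=\mathbb E[Y\mid T=t,X=x],\qquad m_v(x)=\mathbb E[Y^{(v)}\mid V=v,X=x].$$
We call $Z$ an *instrument* if $X=(C,Z)$, each $\mu_v$ depends only on $C$, and $(U,W)$ is independent of $X$.

**Corollary 1.** *Suppose that one of Theorems 1–3 applies to each treatment. Restrict attention to any class of causal models that satisfy Assumption 1 and the corresponding conditions on rivals. Then the following hold up to the labels of the versions.*

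*(i) Every causal parameter has the same identified set as it would have if the versions were recorded.*

*(ii) Under threshold choice between two versions with an instrument, the local average effect*
$$\mathbb E\big[Y^{(0)}-Y^{(1)}\mid C=c,\ \pi_0(c,z)<W\le\pi_0(c,z')\big]=\frac{m(c,z')-m(c,z)}{\pi_0(c,z')-\pi_0(c,z)}$$
*is identified whenever the denominator is positive.*

*(iii) If $Z$ is an instrument and $\sup_z\pi_v(c,z)=1$ for almost every $c$, then*
$$\psi_{t,v}:=\mathbb E[Y^{(t,v)}]=\mathbb E\Big[\lim_{\pi_v(C,z)\to1}m_v(C,z)\Big]$$
*is identified. So is the pairwise average causal effect $\psi_{t',v'}-\psi_{t,v}$ of any two such pairs.*

Appendix E contains the proof. For a recorded choice, the formulas in (ii) and (iii) are those of Imbens and Angrist (1994) and Heckman (1990). Part (ii) shows that the first stage of the Wald ratio can be recovered without observing anyone's choice.

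With the true propensities and posterior probabilities, the weighting functional of Yoshikawa and Kawano (2026) equals $\mathbb E[m_v(X)]$. Under confounding this generally differs from $\psi_{t,v}$. Given an instrument, exchangeability of the hidden version implies that $m_v(c,z)$ does not depend on $z$, so it becomes testable.

### 3.4 Estimation and Asymptotic Properties

Suppose that Assumption 4 holds and that $M$ is known. Fix $x$, and let $\|\cdot\|$ denote the norm of $L^2[-S,S]$. We search for joint movements of the covariates and the outcome that translate one version and leave the others in place.

For $\theta=(\gamma_j,b_j)_{j=1}^3\in\mathbb R^{3d+3}$, put
$$\gamma_\theta(h)=x+\sum_{j=1}^3\gamma_j\frac{h^j}{j!},\qquad b_\theta(h)=\sum_{j=1}^3b_j\frac{h^j}{j!},\qquad D_j(\theta)=\partial_h^j\Big[e^{isb_\theta(h)}\phi(s,\gamma_\theta(h))\Big]_{h=0},$$
and define
$$Q(\theta)=\|D_2-isD_1\|+\|D_3-isD_2\|,\qquad P(\theta)=b_1+\gamma_1^\top\nabla m(x).$$
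These quantities involve only derivatives of observable regression functions. Let hats denote the results of substituting pilot estimates, whose total error is
$$\delta_n=\sum_{|\alpha|\le3}\|\partial_x^\alpha\hat\phi(\cdot,x)-\partial_x^\alpha\phi(\cdot,x)\|+|\nabla\hat m(x)-\nabla m(x)|.$$

Let $(\hat\theta_0,\dots,\hat\theta_{M-1})$ minimize
$$\sum_v\hat Q(\theta_v)+\Big\|\sum_v\hat D_1(\theta_v)-is\hat\phi(\cdot,x)\Big\|\quad\text{subject to }|\theta_v|\le R,\ \ \hat P(\theta_v)\ge\epsilon. \tag{3.3}$$
The estimators are $\hat\pi_v=\hat P(\hat\theta_v)$ and $\hat\phi_v=\hat D_1(\hat\theta_v)/(is)$.

Let $H_v(p)\subset L^2[-S,S]$ be the complex span of the functions $s^j\partial_p^\alpha A_v(s,p)$ with $j+|\alpha|\le3$. Call $x$ *separated* if the sum of the spaces $e^{is\mu_v(x)}H_v(\pi(x))$ is direct.

**Theorem 4 (Convergence rate).** *Suppose that Assumptions 1, 2 and 4 hold and that $m$ is continuously differentiable.*

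*(i) Almost every $x$ is separated.*

*(ii) Let $x$ be separated, and suppose that selection is not linear at $\pi(x)$. Fix $0<\epsilon<\min_v\pi_v(x)$ and a sufficiently large $R$. Then there are constants $C_0,\delta_0>0$ such that, whenever $\delta_n\le\delta_0$, a relabeling of the estimates satisfies*
$$\max_v\Big\{|\hat\pi_v-\pi_v(x)|+\big\|s\,(\hat\phi_v-\phi_v(\cdot,x))\big\|\Big\}\le C_0\delta_n .$$

Appendix F contains the proof.

For a concrete rate, fix $k>3$. Suppose that near $x$ the function $m$ is $C^k$, the conditional variance of $Y$ is bounded, and the density of $X$ given $T=t$ is continuous and positive. Local polynomials estimate a $j$th derivative of a $C^k$ regression function at the pointwise rate $n^{-(k-j)/(2k+d)}$ (Stone, 1980). For the responses $e^{isY}$, the bias and variance bounds are uniform over $|s|\le S$. Hence the error in Theorem 4 is
$$O_p\big(n^{-(k-3)/(2k+d)}\big).$$
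If $m$ is smooth, the exponent can be taken arbitrarily close to $1/2$.

## 4 Examples

### 4.1 Standard Selection Models

**Proposition 2.** *Let $\pi$ and $\lambda$ be smooth.*

*(i) Under threshold choice, let $U_v=g_v(W)+\varepsilon_v$, where $g_v$ is smooth and $\varepsilon_v$ is independent of $W$ with an arbitrary distribution. If no $g_v$ is affine with nonzero slope on an interval, then selection is not of spline type.*

*(ii) Under random utility, let $(U,W)$ be jointly normal with mean zero. Suppose that, for some $v$, the vector $(W_u-W_v)_{u\ne v}$ has a nonsingular covariance matrix and the regression of $U_v$ on it has no zero slope. Then selection is not of spline type.*

*(iii) In the model of (i), suppose that Assumption 4 holds with $M=2$ and that $g_0=\rho\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. Then selection is not linear at any $p\neq(1/2,1/2)$.*

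Appendix G contains the proof. Taking $g_v=0$ in (i) covers exchangeable versions with arbitrary errors. Taking $g_v=\rho_v\Phi^{-1}$ covers the model of Heckman (1979) and its ordered extension, for all correlations. Part (ii) covers multinomial probit choice for almost every covariance matrix. These forms are assumed only of the truth, and the rivals in Theorem 1 remain nonparametric.

### 4.2 Failure of Identification

**Proposition 3.**

*(i) Suppose that Assumption 2 holds and that $\mu_u-\mu_v$ is a function of $\pi$ for some $u\ne v$. Then infinitely many rivals with $M$ versions satisfy Assumption 2 and disagree with the true model.*

*(ii) Let $\mathcal X=(0,1)^2$, and let $W$ be uniform on $(0,1)$. Let $W,\varepsilon,X$ be independent, and put*
$$Y^{(0)}=X_2+W+\varepsilon,\qquad Y^{(1)}=W+\varepsilon,\qquad V=\mathbf 1\{W>X_1\}.$$
*Exchanging $X_1$ and $X_2$ in these equations gives a rival. Both models satisfy Assumptions 2–4. Their average causal effects are $\mathbb E[X_2]$ and $\mathbb E[X_1]$.*

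*(iii) Let $\mathcal X=\{(c,z):0<c<z<1\}$, $Y^{(0)}=W+\varepsilon$ and $Y^{(1)}=1+C-W+\varepsilon$, with $W,\varepsilon$ as in (ii). The threshold models with $\pi_0=z$ and $\tilde\pi_0=1+c-z$ have the same $\phi$. Both satisfy Assumptions 2–4, and $Z$ is an instrument in both.*

Appendix H contains the proof. Thus neither effect modification nor the restriction on selection can be omitted. Part (iii) shows that a known instrument does not remove the exception.

The failing models have selection terms linear in a uniform variable. This is the form used by Olsen (1980) and in linear specifications of the marginal treatment effect (Brinch et al., 2017).

## 5 Discussion and Extensions

We have shown that hidden versions can be recovered even when they are chosen on the basis of unobserved determinants of the outcome. The information comes from effect modification at fixed propensities. Once the versions are recovered, the remaining causal problem is the familiar one with a recorded choice.

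Additive separability and index sufficiency are substantive restrictions. Assumption 3 generally requires at least $M$ continuous covariates. It also excludes the pure Roy model, in which the contrasts and the propensities determine each other.

Proposition 3 shows that some models of spline type are not identified. We do not claim that all of them fail, since the components of a rival must also be nonnegative measures.

Theorem 4 is pointwise and takes $M$ as known. Its constant depends on the model and may be large near linear selection. We have not studied finite-sample performance. Selecting $M$ and constructing confidence sets that remain valid near linear selection are left for future work.

## Appendix A. Proof of Proposition 1

**Lemma 1.** *Let $\kappa_1,\dots,\kappa_K$ be smooth real functions on an interval, with pairwise distinct derivatives at $h_0$. Let $\mathcal B$ be a finite-dimensional space of smooth complex functions on that interval. For all but finitely many $s\in\mathbb R$, the following holds: if $b_k\in\mathcal B$ and $\sum_ke^{is\kappa_k}b_k=0$ near $h_0$, then $b_k(h_0)=0$ for every $k$.*

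*Proof.* Since $\mathcal B$ is finite-dimensional, there is $J\ge1$ such that every functional $b\mapsto b^{(j)}(h_0)$ on $\mathcal B$ is a linear combination of those with $j<J$. Put $z=is\ne0$ and
$$y_{kj}=z^{-j}e^{z\kappa_k(h_0)}b_k^{(j)}(h_0),\qquad 0\le j<J.$$

Differentiate the identity $l$ times at $h_0$, for $0\le l<KJ$, and divide by $z^l$. The function $z^{-a}e^{-z\kappa_k}\partial_h^ae^{z\kappa_k}$ is a polynomial in $1/z$ with constant term $(\kappa_k')^a$. A term containing $b_k^{(j)}$ with $j\ge J$ gains a factor $1/z$ when it is expressed through $y$. Leibniz's rule therefore gives
$$\{G+z^{-1}G_1(z^{-1})\}\,y=0,\qquad G_{l,(k,j)}=\binom lj\kappa_k'(h_0)^{\,l-j},$$
where entries with $j>l$ are zero and $G_1$ is a fixed polynomial matrix.

The matrix $G$ is a confluent Vandermonde matrix with distinct nodes, so it is invertible. The determinant of the system is thus a nonzero polynomial in $1/z$. Away from its finitely many zeros, $y=0$. ∎

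*Proof of Proposition 1.* The case $M=1$ is trivial. Otherwise $\zeta\ne0$, so near any $x_0\in O$ there are coordinates $(h,y)$ in which $\zeta=\partial_h$. Write $x_0=(h_0,y_0)$. Since $\zeta\pi=0$, we have $A_v(s,\pi(x))=a_v(s,y)$ for some function $a_v$.

On the line $y=y_0$, Leibniz's rule gives a finite sum
$$L_v\phi_v=e^{is\mu_v(h,y_0)}\sum_{j,\alpha}b_{vj\alpha}(h)\,s^j\partial_y^\alpha a_v(s,y_0),$$
where the smooth functions $b_{vj\alpha}$ do not depend on $s$. Apply Lemma 1 to their span, with phases $\mu_v(\cdot,y_0)$. It gives $L_v\phi_v(s,x_0)=0$ for all but finitely many $s$, and continuity gives it for all $s$. ∎

## Appendix B. Proof of Theorem 1

We first show that it is enough to find a direction that preserves both sets of propensities.

**Lemma 2.** *Let the true model satisfy Assumptions 2 and 3, and let a rival satisfy Assumption 2. Suppose that near each point of a dense subset of $\mathcal X$ there is a smooth field $\xi$ with $\xi\pi=0$, $\xi\tilde\pi=0$, and pairwise distinct $\xi\tilde\mu_w$. Then the models agree.*

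*Proof.* The boundary of the zero set of a continuous function is nowhere dense. We may therefore work on small open sets, with dense union, on which any two of the functions $\xi\mu_v,\xi\tilde\mu_w$ are either identical or nowhere equal.

On such a set, group the terms of $\sum_v\phi_v-\sum_w\tilde\phi_w=0$ according to these functions. Along an integral curve of $\xi$, each group sums to $c(s)e^{is\kappa(h)}$, and different groups have different $\kappa'$. By Lemma 1 and continuity in $s$, every group sums to zero.

Each group contains at most one $\tilde\phi_w$. Positivity at $s=0$ shows that it contains exactly one, together with at least one $\phi_v$. Hence there is a partition $(B_w)$ of the true versions such that
$$\tilde\phi_w=\sum_{v\in B_w}\phi_v .$$

Setting $s=0$ gives $\tilde\pi_w=\sum_{v\in B_w}\pi_v$. Thus $\zeta\tilde\pi=0$, and so $(\zeta-is\,\zeta\tilde\mu_w)\tilde\phi_w=0$. By Proposition 1, the same operator annihilates $\phi_v$ for each $v\in B_w$. We also have
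$$\zeta\phi_v=is(\zeta\mu_v)\phi_v,\qquad \phi_v(s,x)\ne0\ \text{ for small }s. \tag{B.1}$$
Hence $\zeta\mu_v=\zeta\tilde\mu_w$ for all $v\in B_w$. By Assumption 3, each $B_w$ is a singleton. So $\tilde M=M$, and the models agree on each of our small open sets.

For a permutation $\sigma$, let $\mathcal X_\sigma$ be the set of $x$ at which $\tilde\phi_{\sigma(v)}$ and $\phi_v$ have the same value and the same $x$-gradient for all $s$ and $v$. These finitely many sets are closed and have dense union, so they cover $\mathcal X$. By (B.1) and Assumption 3, they are disjoint. Since $\mathcal X$ is connected, one of them equals $\mathcal X$. ∎

*Proof of Theorem 1.* Let $\xi$ be a local field given by Assumption 3 for the rival. By Lemma 2, it suffices to prove $\xi\pi=0$. Suppose instead that $\xi\pi\neq0$ along a short integral curve $\gamma:I\to\mathcal X$.

*Step 1: an equation for each true version.* Define
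$$Lg=e^{-is\sum_w\tilde\mu_w}\det\Big[\xi^je^{is\tilde\mu_0},\ \dots,\ \xi^je^{is\tilde\mu_{\tilde M-1}},\ \xi^jg\Big]_{j=0}^{\tilde M}.$$
This operator is admissible. Since $\xi\tilde\pi=0$, it annihilates every $\tilde\phi_w$, and hence $\phi$. Proposition 1 gives $L\phi_v=0$ for all $v$.

Along $\gamma$, this is a linear ordinary differential equation of order $\tilde M$. Its leading coefficient $\omega(s,h)$ is the Wronskian of the functions $e^{is\tilde\mu_w(\gamma(h))}$ divided by their product. This is a polynomial in $s$. Its top coefficient is a nonzero constant times the Vandermonde determinant of the $\xi\tilde\mu_w$, and so vanishes nowhere.

*Step 2: zeros of the Wronskian.* Call a function *flat* at a point if it vanishes there together with all its derivatives. We claim that $\omega(s,\cdot)$ is nowhere flat for almost every $s$.

Suppose that $\omega(s_0,\cdot)$ is flat at $h_0$. Let $l\ge1$ be the least integer such that $\partial_h^k\partial_s^l\omega(s_0,h_0)\ne0$ for some $k$. Such an $l$ exists by Step 1. Then the real or imaginary part $F$ of $\partial_h^k\partial_s^{l-1}\omega$ satisfies
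$$F=\partial_hF=0,\qquad \partial_sF\ne0\qquad\text{at }(s_0,h_0).$$
Thus $s_0$ is a critical value of the projection $(s,h)\mapsto s$ on the smooth curve $\{F=0,\ \partial_sF\ne0\}$. There are countably many possible $F$, so Sard's theorem proves the claim.

*Step 3: solving the equation.* Fix an $s$ for which $\omega(s,\cdot)$ is nowhere flat. Its zeros are then isolated. On each interval free of zeros, the exponentials form a basis of solutions, so
$$\phi_v(s,\gamma(h))=\sum_wc_{vw}(s)e^{is\tilde\mu_w(\gamma(h))}. \tag{B.2}$$

At a zero, the difference of the two one-sided expressions is flat, because $\phi_v$ is smooth. If their coefficients differed, a column operation would show that the Wronskian is flat there. Hence (B.2) holds with the same coefficients on all of $I$.

Dividing (B.2) by $e^{is\mu_v(\gamma(h))}$ gives (3.1). Thus selection is of spline type, a contradiction. ∎

## Appendix C. Proof of Theorem 2

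*Proof.* A real vector space is not a finite union of proper subspaces. Hence there is a constant vector $\xi$, orthogonal to every $\tilde\eta_w$, for which the numbers $\xi^\top\tilde\beta_w$ are distinct. The same argument shows that the true model satisfies Assumption 3.

The operator $\prod_w(\xi^\top\nabla-is\,\xi^\top\tilde\beta_w)$ annihilates $\phi$. Proposition 1 at $s=0$ gives $(\xi^\top\nabla)^{\tilde M}\pi_v=0$. So $h\mapsto\pi_v(x+h\xi)$ is a polynomial near zero. The softmax formula extends it to a bounded analytic function on $\mathbb R$, so it is constant. Lemma 2 now applies. ∎

## Appendix D. Proof of Theorem 3

*Proof.* We work on the dense open set where $\tilde\Lambda=(\tilde\pi_w,\tilde\mu_w-\tilde\mu_0)_{w\ge1}$ has locally constant rank.

*Step 1: the rival has full rank.* Every vector in $\ker d\tilde\Lambda$ extends to a local smooth field $\xi$ in that kernel. Such a field satisfies $(\xi-is\,\xi\tilde\mu_0)\phi=0$. By Proposition 1, each $\phi_v$ satisfies the same equation. Setting $s=0$ gives $\xi\pi=0$, and small $s\neq0$ then gives $\xi\mu_v=\xi\tilde\mu_0$.

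Hence $\ker d\tilde\Lambda\subset\ker d\Lambda$, and $\tilde\Lambda$ has rank at least $2(M-1)$. Since $\tilde M\le M$, we conclude that $\tilde M=M$ and that $\tilde\Lambda$ has full rank.

*Step 2: the rival's directions preserve $\pi$.* For $w\ge1$, choose a local field $\xi_w$ with $\xi_w\tilde\pi=0$ and $\xi_w(\tilde\mu_u-\tilde\mu_0)=\mathbf 1\{u=w\}$. The admissible operator
$$g\longmapsto e^{is\tilde\mu_0}\,\xi_w(\xi_w-is)\big(e^{-is\tilde\mu_0}g\big)$$
annihilates $\phi$. By Proposition 1, the function $\Psi_v=e^{-is\tilde\mu_0}\phi_v$ satisfies $\xi_w^2\Psi_v=is\,\xi_w\Psi_v$.

At $s=0$ this says that $\pi=p+hr$ along each integral curve of $\xi_w$. For $s\ne0$ it says that $\Psi_v=c_0(s)+c_1(s)e^{ish}$ along that curve. Therefore $N_v(s,p+hr)=|\Psi_v|^2$ is a linear combination of $1$, $\cos sh$ and $\sin sh$, and (3.2) holds.

If $r=\xi_w\pi$ were nonzero on an open set $O$, selection would be linear throughout the open set $\pi(O)$. Hence $\xi_w\pi=0$. Lemma 2 applies with $\xi=\sum_ww\,\xi_w$. ∎

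## Appendix E. Proof of Corollary 1

*Proof.* By Assumption 1, the functions $\phi_v$ determine the law of $(Y,V^{(t)})$ given $T=t$ and $X$. Hence a model in the class reproduces the observed law if and only if, after relabeling, it reproduces the law of $(Y,T,X,V^{(T)})$. This proves (i), and it shows that $\pi_v$ and $m_v$ are identified.

For (ii), independence gives
$$m(c,z')-m(c,z)=\mathbb E\big[(\mu_0(c)+U_0-\mu_1(c)-U_1)\,\mathbf 1\{\pi_0(c,z)<W\le\pi_0(c,z')\}\big].$$
Divide by the probability of the event in the indicator.

For (iii), we have
$$\pi_v(c,z)m_v(c,z)=\mathbb E[Y^{(v)}\mid C=c]-\mathbb E\big[(\mu_v(c)+U_v)\mathbf 1\{V\ne v\}\mid X=(c,z)\big].$$
The last term tends to zero as $\pi_v\to1$, because $U_v$ has a fixed integrable law. ∎

## Appendix F. Proof of Theorem 4

*Proof of (i).* Fix $p$ and bases $(F_{vl})_l$ of the spaces $H_v(p)$. With $\tau_0=0$, the Gram determinant of the functions $e^{is\tau_v}F_{vl}$ is real analytic in $(\tau_1,\dots,\tau_{M-1})$.

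Suppose that it vanishes identically. On the line $\tau_v=vh$, choose an interval where the Gram matrix has constant rank. There it has a smooth nonzero null vector, which gives
$$\sum_ve^{isvh}\sum_lb_{vl}(h)F_{vl}(s)=0,\qquad |s|\le S.$$
Lemma 1 and continuity yield $\sum_lb_{vl}(h_0)F_{vl}=0$ for every $v$, a contradiction.

So, for each $p$, the sum fails to be direct only on a null set of $\tau$. The failure set in $(p,\tau)$ is Borel, since it is defined by ranks of continuous Gram matrices. It is null by Fubini's theorem, and so is its preimage under the submersion $\Lambda$. ∎

*Proof of (ii).* All bounds below are uniform over $|\theta|\le R$.

*Step 1: exact solutions.* By Assumption 4, for each $v$ there are a curve $\gamma$ through $x$ and a function $b$ such that $\pi\circ\gamma$ is constant and
$$b(h)+\mu_u(\gamma(h))=\mu_u(x)+h\mathbf 1\{u=v\}\qquad\text{for all }u.$$
Along this curve,
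$$e^{isb(h)}\phi(s,\gamma(h))=\phi(s,x)+(e^{ish}-1)\phi_v(s,x),\qquad b(h)+m(\gamma(h))=m(x)+h\pi_v(x).$$
The first three derivatives of $(\gamma,b)$ at zero therefore form a vector $\theta_v^*$ with $Q(\theta_v^*)=0$, $D_1(\theta_v^*)=is\phi_v$ and $P(\theta_v^*)=\pi_v(x)$.

Take $R\ge\max_v|\theta_v^*|$. The estimates $\hat Q,\hat D_1,\hat P$ have errors $O(\delta_n)$. For small $\delta_n$, the point $(\theta_v^*)_v$ is thus feasible, and the population version of (3.3) is $O(\delta_n)$ at $(\hat\theta_v)_v$.

*Step 2: approximate solutions nearly preserve $\pi$.* Suppose that $Q(\theta)\le\delta$. Put
$$p(h)=\pi(\gamma_\theta(h)),\qquad\kappa_u=b_\theta+\mu_u\circ\gamma_\theta,\qquad\Psi_u=e^{is\kappa_u}A_u(s,p(h)),\qquad E_u=\Psi_u''-is\Psi_u'.$$
Primes denote derivatives in $h$, and we evaluate at $h=0$.

Both $E_u$ and $E_u'$ lie in $e^{is\mu_u(x)}H_u(\pi(x))$, and their sums over $u$ have norm at most $\delta$. These spaces are finite-dimensional and their sum is direct. Hence each $E_u$ and $E_u'$ is $O(\delta)$ in the supremum norm on $[-S,S]$. Setting $s=0$ gives $p''=O(\delta)$ and $p'''=O(\delta)$.

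Direct differentiation gives
$$(|\Psi_u|^2)'''+s^2(|\Psi_u|^2)'=2\operatorname{Re}\big\{(E_u'+isE_u)\overline{\Psi_u}+3E_u\overline{\Psi_u'}\big\}=O(\delta).$$
With $r=p'(0)$, the chain rule then yields
$$\sum_u\|\partial_r^3N_u+s^2\partial_rN_u\|=O(\delta). \tag{F.1}$$

Write $r=\rho e$, where $|e|=1$, $\sum_ue_u=0$, and $\rho\ge0$ is bounded. The left side of (F.1) equals
$$\rho\sum_u\|\rho^2\partial_e^3N_u+s^2\partial_eN_u\|.$$
The last sum is positive for $\rho>0$, because selection is not linear at $\pi(x)$. It is positive for $\rho=0$, because $\partial_eN_u(0,p)=2p_ue_u$. By compactness it is bounded away from zero. Hence $r=O(\delta)$.

*Step 3: approximate solutions select a set of versions.* Since $p'$ and $p''$ are $O(\delta)$,
$$E_u=\{is\kappa_u''-s^2\kappa_u'(\kappa_u'-1)\}\phi_u+O(\delta).$$
The functions $s\phi_u$ and $s^2\phi_u$ are linearly independent, so $\kappa_u'(\kappa_u'-1)=O(\delta)$. Thus $\kappa_u'=\mathbf 1\{u\in B\}+O(\delta)$ for some set $B$ of versions.

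By (2.1), $m-\sum_u\pi_u\mu_u$ is a function of $\pi$. That function is $C^1$ because $\pi$ is a submersion. Hence $P(\theta)=\sum_u\pi_u(x)\kappa_u'+O(|r|)$, and we obtain
$$D_1(\theta)=is\sum_{u\in B}\phi_u+O(\delta),\qquad P(\theta)=\sum_{u\in B}\pi_u(x)+O(\delta). \tag{F.2}$$

*Step 4: conclusion.* Apply (F.2) to each $\hat\theta_v$ with $\delta=O(\delta_n)$, obtaining sets $B_v$. For small $\delta_n$, the constraint $\hat P(\hat\theta_v)\ge\epsilon$ makes each $B_v$ nonempty. The functions $s\phi_u$ are linearly independent, so the last term of (3.3) forces each version to lie in exactly one $B_v$. The $M$ sets are therefore distinct singletons, and (F.2) gives the bound. ∎

## Appendix G. Proof of Proposition 2

In (3.1) we may add a phase with coefficient zero. We may also shrink $I$ and merge phases that differ by constants. We can therefore assume that the phases have pairwise distinct derivatives everywhere on $I$.

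*Proof of (i).* Let $\chi_v$ be the characteristic function of $\varepsilon_v$. Then
$$A_v=\chi_v(s)\int_{q_v}^{q_{v+1}}e^{isg_v(w)}\,dw.$$
Suppose that (3.1) holds. Take the least $v$ for which $q=q_{v+1}\circ\gamma$ is not constant, and shrink $I$ so that $q'\neq0$. Include $\kappa_0=g_v\circ q$ among the phases. Differentiating (3.1) gives
$$\chi_v(s)\,q'e^{is\kappa_0}=\sum_kis\,c_{vk}(s)\,\kappa_k'e^{is\kappa_k}.$$

Fix $h_1,h_2\in I$. By Lemma 1, for almost every $s$,
$$\chi_v(s)=is\,c_{v0}(s)\,g_v'(q(h_j)),\qquad j=1,2.$$
Since $\chi_v\ne0$ near zero, $g_v'(q(h_1))=g_v'(q(h_2))\ne0$. Thus $g_v$ is affine with nonzero slope on $q(I)$, a contradiction. ∎

*Proof of (ii).* Put $J=M-1$. Let $f$ and $\Sigma$ be the density and covariance matrix of $W^*=(W_u-W_v)_{u\ne v}$. Write $U_v=\rho^\top W^*+\varepsilon$, where $\varepsilon$ is independent of $W^*$. Its characteristic function $\chi$ has no zeros, and every $\rho_k$ is nonzero.

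Suppose that (3.1) holds, and put $\ell(h)=\big((\lambda_v-\lambda_u)(\gamma(h))\big)_{u\ne v}$. Along $\gamma$, define
$$B(s,h):=\frac{e^{-is\rho^\top\ell}A_v}{\chi(s)}\prod_{k=1}^J(is\rho_k)=\prod_{k=1}^J(is\rho_k)\int_{w\le0}e^{is\rho^\top w}f(\ell+w)\,dw .$$
Repeated integration by parts gives the following asymptotic expansion as $s\to\infty$, locally uniformly in $h$:
$$B(s,h)\sim\sum_{j\ge0}(is)^{-j}b_j(h),\qquad b_j(h)=\sum_{|\alpha|=j}(-\rho)^{-\alpha}\,\partial^\alpha f(\ell(h)).$$
The same calculation shows that each $h$-derivative of $B$ stays bounded.

By (3.1), for almost every $s$ we can write $B=c_0(s)+\sum_{k=1}^Kc_k(s)e^{is\kappa_k}$, with new phases whose derivatives are nonzero and distinct. Apply $(is)^{-l}\partial_h^l$ at one point, for $0\le l\le K$. This gives a linear system for the $c_k(s)$ whose matrix tends to an invertible Vandermonde matrix. So the $c_k(s)$ are bounded as $s\to\infty$ outside a null set.

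For a smooth $\varphi$ with compact support in $I$, integration by parts now gives $\int B\varphi'\,dh=O(s^{-l})$ for every $l$. Hence $\int b_j\varphi'\,dh=0$, and every $b_j$ is constant.

Put $z_k=(\Sigma^{-1}\ell)_k/\rho_k$. The ratio $b_j/b_0$ is a polynomial in $z$ with leading part $G_j(z)=\sum_{|\alpha|=j}z^\alpha$. We have the formal identity
$$\sum_{j\ge0}G_j(z)y^j=\prod_{k=1}^J(1-z_ky)^{-1}.$$
If $G_1=\dots=G_J=0$, it follows that $\prod_k(1-z_ky)=1$, so $z=0$. The polynomial equations $b_j/b_0=\text{constant}$, for $1\le j\le J$, therefore have a bounded solution set in $\mathbb C^J$. A bounded complex affine variety is finite. Hence $\ell$ is constant, and so is $\pi\circ\gamma$, a contradiction. ∎

*Proof of (iii).* Write $p,r,g$ for $p_0,r_0,g_0$, so that $r\ne0$. Put
$$a(s,p)=\int_0^pe^{isg(w)}dw,\qquad \Gamma(s)=e^{isg(p)}\,\overline{a(s,p)}.$$
Then
$$\partial_p|a|^2=2\operatorname{Re}\Gamma,\qquad\partial_p^3|a|^2=2\operatorname{Re}\{(isg''-s^2g'^2)\Gamma\}.$$
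Cancel $|\chi_0|^2$ from (3.2) near $s=0$. By analyticity, for all $s$,
$$(1-r^2g'(p)^2)\,s\operatorname{Re}\Gamma(s)=r^2g''(p)\operatorname{Im}\Gamma(s). \tag{G.1}$$

If $\rho=0$, then $\Gamma=p$ and (G.1) fails. Otherwise we may take $\rho>0$, since its sign does not affect $|a|$. Then $\Gamma(s)=\int_0^\infty e^{isy}f(y)\,dy$, where $f$ is the normal density with mean $g(p)$ and variance $\rho^2$.

After an integration by parts, (G.1) says that the sine transform of $(1-r^2g'(p)^2)f'+r^2g''(p)f$ vanishes. Since $f$ and $f'$ are linearly independent on $(0,\infty)$, we get $g''(p)=0$. This holds only at $p=1/2$. ∎

## Appendix H. Proof of Proposition 3

*Proof.* For (i), take $0<a<1$. Put $\tilde\phi_u=(1-a)\phi_u$ and $\tilde\phi_v=\phi_v+a\phi_u$, and leave the other components unchanged. Then $\tilde\pi$ determines $\pi$, and hence $\mu_u-\mu_v$. So Assumption 2 holds with $\tilde\mu=\mu$ and $\tilde A_v=A_v+ae^{is(\mu_u-\mu_v)}A_u$. Only finitely many values of $a$ can give a permutation of the true model.

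For (ii), let $\chi$ be the characteristic function of $\varepsilon$. Then
$$\phi(s,x)=\chi(s)\Big\{\int_0^{x_1}e^{is(w+x_2)}dw+\int_{x_1}^1e^{isw}dw\Big\}=\chi(s)\,\frac{e^{is}-1+(e^{isx_1}-1)(e^{isx_2}-1)}{is},$$
which is symmetric in $(x_1,x_2)$.

For (iii), the same calculation gives
$$\phi(s,c,z)=\chi(s)\,\frac{e^{isz}+e^{is(1+c-z)}-1-e^{isc}}{is},$$
which is unchanged when $z$ is replaced by $1+c-z$.

All four models in (ii) and (iii) are threshold models in which $\Lambda$ is an invertible affine map. Hence they satisfy Assumptions 2–4. ∎
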